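# Identifiability and sample size for the shape parameter of a ratio of correlated Fréchet random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ratio $W=X_1/(X_1+X_2)$, where $(X_1,X_2)^\top$ is a bivariate extreme value vector with Fréchet margins of common shape $\alpha$, unknown scales and unknown Pickands function $A$. We prove that the law of $W$ identifies $\alpha$, $A$ and the ratio of the scales in the class of all $A$ that are meromorphic near the closed disc $|t-1/2|\le 1/2$. The open disc is not enough. For polynomial $A$ of degree at most $m$, with $m$ large, we determine up to constant factors the logarithm of the number of observations needed to tell shape $\alpha$ from shape $r\alpha$, uniformly over bounded $r>1$. For fixed $r$, this number is $\exp\{\Theta(m)\}$ if $r$ is rational, $\exp\{o(m)\}$ if $r$ is irrational, and $\exp\{\Theta(m/\log m)\}$ if $r$ is irrational and not a Liouville number. Two applications are given.

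**Keywords.** Unit-Fréchet distribution · Pickands function · Identifiability · Minimax lower bound.

## 1 Introduction

Ratios of positive random variables are a standard source of models on $(0,1)$. Nadarajah and Kotz (2006) treated the ratio of independent Fréchet variables. Vila and Quintino (2025) allowed dependence and obtained the unit-Fréchet (UF) distribution, which Vila, Quintino and Zörnig (2026) extended in several directions. The UF model has the quadratic Pickands function $A(t)=1-\rho t(1-t)$. Vila and Quintino proved that it is identifiable when $\alpha$ is an integer and $\rho<1$, and reported accurate estimates from small simulated samples. They also noted that their construction applies to other bivariate Fréchet laws.

Polynomial Pickands functions of higher degree are the natural next step. The cubic case goes back to Tawn (1988). Guillotte and Perron (2016) characterized all degrees, and Marcon et al. (2017) used polynomials for nonparametric estimation. In these works both coordinates are observed, so the margins reveal $\alpha$ whatever the degree.

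When only the ratio is observed, $\alpha$ and $A$ compete. The law of the ratio is classical (Tiago de Oliveira, 1962/63; Capéraà et al., 1997), and Wang (2011) studied how dependence changes its tail index. A power transformation of the dependence structure can imitate a change of $\alpha$. The same transformation obstructs the identification of Archimax copulas (Chatelain et al., 2020; Dietrich and Trutschnig, 2026). We know of no earlier bound on the sample size needed to separate the two effects in a ratio.

In this work we determine how far identifiability extends and what it costs. It holds for every $\alpha>0$ and every rational Pickands function, and more generally up to a sharp radius of analyticity. Our main result concerns the number $n_m(r)$ of ratios needed to test shape $\alpha$ against shape $r\alpha$ when $A$ is an unknown polynomial of degree at most $m$. Write $\|x\|$ for the distance from $x$ to the nearest integer. For each $R>1$ we prove that, for large $m$ and uniformly in $1<r\le R$, $\log n_m(r)$ lies between two constant multiples of

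$$
E_m(r)=\log\frac r{r-1}+\frac m{\log m}+\max_{1\le q\le m}\min\left\{\frac m{\log 2q},\ \log\frac1{\|qr\|}\right\}. \tag{1}
$$

Thus the cost is exponential in $m$ exactly when $r$ is rational. In particular, any two distinct integer shapes fall in the hardest case.

The closest phenomenon that we know is in Coman and Poletsky (2010), where polynomial inequalities on the curve $(e^z,e^{rz})$ depend on rational approximations of $r$. We do not use their estimates. Here the arithmetic enters through the numbers of zeros of the two Pickands polynomials.

The paper is organized as follows. Section 2 collects definitions and classical tools. Section 3 describes the ratio distribution. Section 4 treats identifiability, stability, the two bounds and the sample size. Section 5 gives two applications, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Bivariate distributions with Fréchet marginals

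A *Pickands function* is a convex function $A$ on $[0,1]$ with $\max(t,1-t)\le A(t)\le1$. It satisfies $A\ge1/2$ and $|A'|\le1$. A convex function with $A(0)=A(1)=1$ is a Pickands function if and only if $-A'(0)\le1$ and $A'(1)\le 1$. All Pickands functions below are smooth on $(0,1)$.

We write $\mathcal P_m$ for the Pickands functions that are polynomials of degree at most $m$, and $\mathcal R_m$ for those that are quotients of two polynomials of degree at most $m$. Put

$$\ell(x)=(1+x)A\left(\frac x{1+x}\right).$$

The bivariate extreme value distribution with Fréchet margins has cumulative distribution function (CDF)

$$
\mathbb P(X_1\le x_1,X_2\le x_2)=\exp\{-y_1\ell(y_2/y_1)\},\qquad y_i=(x_i/\sigma_i)^{-\alpha}. \tag{2}
$$

### 2.2 Tools from complex analysis

We use four classical facts; see Ransford (1995) for the first three and DeVore and Lorentz (1993) for the last.

**(T1) Two constants.** There is an absolute $\kappa\in(0,1/4)$ with the following property, for all $a,N\ge0$. If $G$ is holomorphic with $|G|\le e^a$ on $|\zeta|\le8$, and $|G|\le e^{-N}$ on $[-8,8]$, then $|G|\le e^{a-4\kappa N}$ on $|\zeta|\le7$.

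**(T2) Poisson–Jensen.** Let $G$ be holomorphic on $|\zeta|\le9$, and let $u=\log|G|$ satisfy $u\le a$ and $u(0)\ge-a$. Then $G$ has at most $Ca$ zeros in $|\zeta|\le8$, and the area integral of $|u|+|\nabla u|$ over $|\zeta|\le7$ is at most $Ca$. Here $C$ is absolute.

**(T3) Three circles.** If $v\le0$ is subharmonic on $|\zeta|<5$ and $v\le-L\le 0$ on $|\zeta|\le1$, then $v\le-L/8$ on $|\zeta|\le4$.

**(T4) Bernstein.** A trigonometric polynomial of degree $k$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{k|\Im\theta|}$ on $\mathbb C$. A function that is holomorphic and bounded by $M$ on $|\Im t|\le d/2$ is within $2M(1+d)^{-k}/d$ of a polynomial of degree at most $k$, uniformly on $[0,1]$.

We also need a version of the three lines theorem that allows poles.

**Lemma 2.1.** *Let $f$ be meromorphic near the strip $0\le\Im z\le Y$ and decay exponentially, uniformly in the strip, as $|\Re z|\to\infty$. Suppose that its poles in the strip are simple and lie among the interior points $p_1,\dots,p_k$. Then $M(y)=\int_{\mathbb R}|f(x+iy)|\,dx$ satisfies, for $0<y<Y$,*

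$$M(y)\le M(0)^{1-y/Y}M(Y)^{y/Y}\prod_{j=1}^k\frac Y{|y-\Im p_j|}.$$

*Proof.* The function

$$b_p(z)=\frac{\sinh(\pi(z-p)/2Y)}{\sinh(\pi(z-\bar p)/2Y)}$$

is holomorphic and bounded in the strip, with modulus $1$ on its boundary. Since $|\sinh(a+ib)|^2=\sinh^2a+\sin^2b$, we have

$$|b_p(x+iy)|\ge|\sin(\pi(y-\Im p)/2Y)|\ge|y-\Im p|/Y.$$

Put $g=f\prod_j b_{p_j}$. Apply Hadamard's three lines theorem to $z\mapsto\int g(x+z)\varphi(x)\,dx$, and take the supremum over measurable $\varphi$ with $|\varphi|\le1$. ∎

## 3 The ratio distribution

Let $(X_1,X_2)^\top$ follow (2), and put $\sigma=\sigma_1/\sigma_2$ and $\mu=\log\sigma$. We write $\mathrm{UF}(\sigma,\alpha,A)$ for the law of $W=X_1/(X_1+X_2)$. It is convenient to work with

$$Z=\log\frac W{1-W}=\log\frac{X_1}{X_2},\qquad x=e^{\alpha(z-\mu)},\qquad t=\frac x{1+x}.$$

Conditioning on $X_2$ gives the CDF of $Z$:

$$
F(z)=\int_0^\infty\ell'(x)e^{-y\ell(x)/x}\,dy=\frac{x\ell'(x)}{\ell(x)}=t+t(1-t)\frac{A'(t)}{A(t)}. \tag{3}
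$$

Integration and differentiation yield

$$
\int_{-\infty}^zF=\frac1\alpha\log\ell(x),\qquad F'=\alpha\left\{F(1-F)+t^2(1-t)^2\frac{A''(t)}{A(t)}\right\}. \tag{4}
$$

The variables $\log(X_i/\sigma_i)$ have the same law, so $\mathbb EZ=\mu$. Replacing $Z$ by $-Z$ replaces $\sigma$, $A(t)$ and $\ell(x)$ by $1/\sigma$, $A(1-t)$ and $x\ell(1/x)$. Since $0\le\ell'\le1\le\ell$, this symmetry and (3) give

$$
F(z)\le e^{\alpha(z-\mu)},\qquad 1-F(z)\le e^{-\alpha(z-\mu)}. \tag{5}
$$

Multiplying $Z$ by $c>0$ divides $\alpha$ by $c$ and preserves $A$. When comparing two shapes, we may therefore take them to be $1$ and $r$.

**Remark 3.1.** For $A(t)=1-\rho t(1-t)$, formula (3) is the CDF of Vila and Quintino (2025), written on the logit scale.

## 4 Main properties

### 4.1 Identifiability

Let $\Delta=\{t\in\mathbb C:|t-1/2|\le1/2\}$.

**Theorem 4.1 (Identifiability).** *The map $(\sigma,\alpha,A)\mapsto\mathrm{UF}(\sigma,\alpha,A)$ is one-to-one on the set where $\sigma,\alpha>0$ and $A$ extends meromorphically to a neighbourhood of $\Delta$. It is not one-to-one on the set where $A$ extends continuously to $\Delta$ and holomorphically to its interior, even for integer $\alpha$.*

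*Proof.* The mean of $Z$ determines $\sigma$, so we may take $\sigma=1$. By (4), the law and $\alpha$ together determine $A$. Suppose that $(1,1,A_1)$ and $(1,r,A_2)$ give the same law, with $r>1$. Then

$$\Lambda(z):=\ell_1(e^z)=\ell_2(e^{rz})^{1/r},\qquad z\in\mathbb R.$$

Both $A_j$ are holomorphic at $0$ and $1$, where they equal $1$. Hence both expressions for $\Lambda$ are holomorphic in a left half-plane, where $\Lambda$ has the periods $2\pi i$ and $2\pi i/r$. It therefore has the period $i\delta$ there, with $\delta=2\pi\|1/r\|\in(0,\pi]$.

The map $z\mapsto e^z/(1+e^z)$ sends the strip $|\Im z|\le\pi/2$ into $\Delta$. So $\Lambda$ is meromorphic near this strip, and the identity

$$\Lambda(x+i\delta/2)=\Lambda(x-i\delta/2)$$

continues along the whole real line. Divide it by $e^x$ and let $x\to+\infty$. We get $e^{i\delta/2}=e^{-i\delta/2}$, a contradiction.

For the second claim we use the classical logistic model $A(t)=\{t^2+(1-t)^2\}^{1/2}$. It is continuous on $\Delta$ and holomorphic in the interior, with branch points at $(1\pm i)/2$. Here $\ell(x)=(1+x^2)^{1/2}$, and (4) gives $\mathrm{UF}(\sigma,\alpha,A)=\mathrm{UF}(\sigma,2\alpha,1)$. ∎

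In particular, the theorem covers all rational Pickands functions at once, with no bound on the degree.

### 4.2 Stability

The next result makes identifiability quantitative. We write $F_j$ for the CDF (3) with parameters $(\sigma_j,\alpha_j,A_j)$, where the index now labels the two models, and $\mu_j$ for its mean.

**Theorem 4.2.** *Fix $0<\alpha_-<\alpha_+$. There is $C=C(\alpha_-,\alpha_+)$ such that, for all $m\ge1$, all scales, all $\alpha_1,\alpha_2\in[\alpha_-,\alpha_+]$ and all $A_1,A_2\in\mathcal R_m$,*

$$|\alpha_1-\alpha_2|\le C^m\int_{\mathbb R}|F_1-F_2|.$$

*Proof.* Assume $\alpha_1<\alpha_2$ and put $T_j=2\pi/\alpha_j$. By (3), $F_j$ is meromorphic on $\mathbb C$ with period $iT_j$. It has at most $2m+1$ poles per period. They are simple and non-real, with residues in $\alpha_j^{-1}\mathbb Z$. Also, $F_j$ tends exponentially to $0$ as $\Re z\to-\infty$ and to $1$ as $\Re z\to+\infty$.

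Let $f=F_1-F_2$, and define $M$ as in Lemma 2.1. The two periodicities give

$$
f(z+iT_1+iT_2)=f(z+iT_1)+f(z+iT_2)-f(z). \tag{6}
$$

There are at most $Cm$ poles $p$ of $F_1$ or $F_2$ with $0<\Im p<3T_1$. Since $\int_{\mathbb R}\log^+(1/|y|)\,dy=2$, averaging gives $y_0\in(0,T_2)$ such that

$$\sum_p\log^+\frac1{|y-\Im p|}\le Cm\qquad\text{for } y\in\{y_0,\ y_0+T_1,\ y_0+T_2\}.$$

We may also arrange that no pole has imaginary part $Y=y_0+T_1+T_2$.

Let $M^*=M(y)$ be the largest value of $M$ at these three heights. By (6), $M(Y)\le3M^*$. Lemma 2.1 then gives

$$M^*\le C^mM(0)^{1-y/Y}(M^*)^{y/Y}.$$

Since $1-y/Y\ge T_2/(3T_1)$, it follows that $M^*\le C^mM(0)$ with a larger $C$.

Now use the periodicity of $F_2$, and apply the residue theorem to $F_1$ on long rectangles between the heights $y_0$ and $y_0+T_2$. For some integer $k$,

$$\int_{\mathbb R}\{f(x+iy_0+iT_2)-f(x+iy_0)\}\,dx=i(T_2-kT_1).$$

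Hence $\min(T_2,T_1-T_2)\le2M^*$. The left side is at least a constant multiple of $\alpha_2-\alpha_1$. ∎

**Corollary 4.3.** *For $\alpha\in[\alpha_-,\alpha_+]$, $A\in\mathcal R_m$ and arbitrary $\sigma$, there is an estimator based on $n$ independent ratios with $\mathbb E|\hat\alpha-\alpha|\le C^m/\sqrt n$. It depends only on the data, $m$ and $\alpha_\pm$.*

*Proof.* Let $\hat F_n$ be the empirical CDF of the logits. By (5),

$$\mathbb E\int|\hat F_n-F|\le n^{-1/2}\int\sqrt{F(1-F)}\le \frac4{\alpha\sqrt n}.$$

Take a countable family of CDFs of the model that is dense for the $L^1$ distance. Choose its first member whose distance to $\hat F_n$ is within $n^{-1/2}$ of the infimum, and apply Theorem 4.2. ∎

### 4.3 Nearly equal laws with different shapes

For the rest of Section 4 we fix $R>1$. The positive constants $c,C,c_1,C_0,C_1$ depend only on $R$, and $c,C$ may change from line to line. Total variation distance is denoted by $d_{\rm TV}$.

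**Proposition 4.4.** *Let $m\ge m_0(R)$ and $1\le r\le R+1$. There are $\tilde A_1,\tilde A_r\in\mathcal P_m$ such that the laws $\mathrm{UF}(1,1,\tilde A_1)$ and $\mathrm{UF}(1,r,\tilde A_r)$ have total variation distance at most*

1. *$\exp(-cm/\log m)$, for every such $r$;*
2. *$\exp(-cm/\log2q)$, if $r=p/q$ with integers $p$ and $1\le q\le\sqrt m$.*

*Proof.* We construct one law that arises exactly with both shapes, and then approximate its two Pickands functions. Let $\varepsilon>0$ be a small constant, chosen in Step 3. In case 1, set

$$q=m,\qquad h=1/\log m,\qquad\lambda=1.$$

In case 2, keep the given $q$ and set

$$h=\frac1{5(R+1)\log2q},\qquad\lambda=\frac{\varepsilon hm}q.$$

For large $m$, both cases have $\lambda\ge1$ and $c/\log m\le h\le1/(3R+3)$.

*Step 1: a law with both shapes.* Put

$$\phi(z)=\gamma\exp\left\{\frac z{2q}-\lambda\left(\cosh\frac zh-1\right)\right\},$$

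where $\gamma$ makes $\phi$ a probability density on $\mathbb R$. Integrating over $|z|\le h/\sqrt\lambda$ shows that $\gamma\le C\sqrt\lambda/h$. Define

$$b(z)=\int_0^\infty\phi(z+w)\,dw,\qquad a(z)=e^{z/q}b(-z),\qquad B=a+b.$$

These functions are holomorphic for $|\Im z|<\pi h/2$. Since $e^{z/q}\phi(-z)=\phi(z)$, they satisfy

$$a'=a/q+\phi,\qquad B'=a/q,\qquad B(z)=e^{z/q}B(-z),\qquad B(-\infty)=1.$$

On the real line let $\psi=q\log B$ and $F=\psi'=a/B$. Then

$$F'=F(1-F)/q+\phi/B.$$

For $z,w\ge0$ we have $\phi(z+w)\le\phi(z)e^{w/2-w^2/(2h^2)}$. Hence $b\le3h\phi$ on $[0,\infty)$ and, by symmetry, $a\le3h\phi$ on $(-\infty,0]$. Therefore

$$
F(1-F)=\frac{ab}{B^2}\le\frac{\min(a,b)}B\le3hF'\le\frac{F'}{R+1}. \tag{7}
$$

For $\alpha\in\{1,r\}$, define

$$A_\alpha(t)=(1-t)e^{\alpha\psi(z)},\qquad z=\frac1\alpha\log\frac t{1-t}.$$

This function is symmetric about $1/2$, is at least $1-t$, and tends to $1$ at $0$. It is convex by (7) and the algebraic identity for $F'$ in (4). So $A_\alpha$ is a Pickands function, and both parameter triples $(1,\alpha,A_\alpha)$ give the CDF $F$.

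*Step 2: complex bounds.* If $|\Im z|\le h$, then $\Re\cosh(z/h)\ge e^{|\Re z|/h}/4$. Integrate the resulting bound on $\phi$ horizontally, first to estimate $b(-z)$ and then in $B'=a/q$. This gives

$$
q|B(z)-1|\le C\exp\left\{\lambda-\frac\lambda4e^{|\Re z|/h}\right\},\qquad\Re z\le0,\ |\Im z|\le h. \tag{8}
$$

We claim that $e^{\alpha\psi}$ extends holomorphically to $|\Im z|\le h$, and that in this strip

$$
|e^{\alpha\psi}|\le e^{C\varepsilon hm}\quad(\Re z\le0),\qquad|e^{\alpha\psi}-1|\le Ce^{-\varepsilon hm}\quad(\Re z\le-1). \tag{9}
$$

In case 1, (8) gives $|B-1|\le C/m$ on the left half of the strip. By symmetry, $B$ has no zeros in the strip. Moreover, $|\psi|\le C$ for $\Re z\le0$ and $|\psi|\le Ce^{-m/4}$ for $\Re z\le-1$. This proves (9) for large $m$.

In case 2, $e^{\alpha\psi}=B^{\alpha q}$ is an integer power of $B$. Now (9) follows from (8), because $q\lambda=\varepsilon hm$ and $e^{1/h}\ge8q$.

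*Step 3: polynomial approximation.* Write $A=A_\alpha$, $\tau=1/(1+e^{2\alpha})$ and $d=c_1h$. If $c_1$ is small, the map $t\mapsto z$ sends the $2d$-neighbourhood of $[\tau,1-\tau]$ into $|\Im z|<h$. It also sends the disc $|t-\tau|\le2d$ into $\Re z\le-1$. By (9), symmetry and Cauchy's estimates,

$$|A''|\le Ch^{-2}e^{C\varepsilon hm}\quad\text{within distance $d$ of }[\tau,1-\tau],$$

$$|A''|+|A'+1|\le Ch^{-2}e^{-\varepsilon hm}\quad\text{on }|t-\tau|\le d.$$

The second bound on $A''$ also holds on $|t-(1-\tau)|\le d$.

Let

$$J(t)=\frac1{2\pi i}\int\frac{A''(s)}{s-t}\,ds,$$

where the integral runs rightwards along $[\tau,1-\tau]-id$ and leftwards along $[\tau,1-\tau]+id$. Given $t\in[0,1]$, close this contour by semicircles of radius $d$ about $\tau$ and $1-\tau$, each on the side away from $t$. The semicircles stay at distance at least $d$ from $t$, so Cauchy's formula gives

$$\big|J(t)-A''(t)\mathbf 1_{(\tau,1-\tau)}(t)\big|\le Ch^{-2}e^{-\varepsilon hm}.$$

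On the other hand, $J$ is holomorphic and bounded by $Ch^{-3}e^{C\varepsilon hm}$ on $|\Im t|\le d/2$. By (T4), it is within $Ch^{-4}e^{C\varepsilon hm}(1+d)^{2-m}$ of a polynomial of degree at most $m-2$ on $[0,1]$.

Fix $\varepsilon$ small compared with $c_1$, and put $\eta=e^{-\varepsilon hm/2}$. For large $m$, taking real parts gives a real polynomial $P$ of degree at most $m-2$ with

$$\big|P-A''\mathbf 1_{(\tau,1-\tau)}\big|\le\eta\quad\text{on }[0,1].$$

We also have $\int_0^\tau A''\le A'(\tau)+1\le\eta$, and the same bound holds on $[1-\tau,1]$.

*Step 4: restoring the constraints.* Define $\tilde A$ by

$$\tilde A(0)=\tilde A(1)=1,\qquad \tilde A''=\frac{P+\eta}{1+\eta}.$$

Since $0\le P+\eta\le A''+2\eta$, this polynomial is convex, and

$$-\tilde A'(0)=\int_0^1(1-t)\tilde A''(t)\,dt\le\frac{-A'(0)+\eta}{1+\eta}\le1.$$

Similarly $\tilde A'(1)\le1$, so $\tilde A\in\mathcal P_m$. Also $\int|\tilde A''-A''|\le6\eta$, which implies that $|\tilde A-A|$ and $|\tilde A'-A'|$ are at most $6\eta$.

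By (3), the variable $1/(1+e^{-\alpha Z})$ has density

$$
1+(1-2t)\frac{A'}A+t(1-t)\left(\frac{A''}A-\frac{A'^2}{A^2}\right). \tag{10}
$$

Replacing $A$ by $\tilde A$ changes (10) by at most $C\eta$ in $L^1$. Thus both polynomial models are within $C\eta$ of the law with CDF $F$, and the result follows. ∎

### 4.4 Separation of laws with different shapes

We now show that the construction above is optimal, up to the constant in the exponent.

**Proposition 4.5.** *There are $h_0\in(0,1)$, $K\ge1$ and $m_0$, depending only on $R$, with the following property. Suppose that $m\ge m_0$, $1<r\le R$, $K/\log m\le h\le h_0$, and*

$$
\|qr\|>e^{-hm}\qquad\text{for all integers }1\le q\le e^{K/h}. \tag{11}
$$

*If $\alpha_1=1$, $\alpha_2=r$ and $A_1,A_2\in\mathcal P_m$, then $\sup_{\mathbb R}|F_1-F_2|>e^{-Khm}$, whatever the scales.*

*Proof.* Put $\nu=hm$, $N=K\nu$ and $f=F_1-F_2$. Suppose that $|f|\le e^{-N}$ on $\mathbb R$. We choose $h_0$ small, then $K$ large, then $m_0$ large. No constant $C$ below depends on $K$. Since $\nu\ge m/\log m$, fixed powers of $m$ and $1/h$ are at most $e^\nu$.

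By translation, assume $\mu_1=0$. Evaluating (5) at $\mu_2/2$ shows that $|\mu_2|\le3$. Define

$$t_j(z)=\frac1{1+e^{-\alpha_j(z-\mu_j)}},\qquad a_j=A_j\circ t_j,\qquad\Lambda(z)=(1+e^z)a_1(z).$$

Then $F_j=t_j+a_j'/(\alpha_ja_j)$ and $F_1=\Lambda'/\Lambda$. For $\delta>0$, set

$$H_\delta(z)=\frac{\Lambda(z+i\delta)}{\Lambda(z)}.$$

We will find $\delta$ for which $H_\delta$ is close to $1$ far to the left and close to $e^{i\delta}$ far to the right. We will then show that it stays close to $1$ along the way.

*Step 1: local estimates.* For real $x$, let

$$\varrho=\varrho(x)=\min\{7,\ he^{|x|/2}\},$$

and let $D_k=D_k(x)$ be the closed disc with centre $x$ and radius $k\varrho$.

For $x\le0$, the function $w=e^{\alpha_j(z-\mu_j)/2}$ differs from its real value at $x$ by at most $C\varrho e^{x/2}\le Ch$ on $D_9$. Hence $t_j=\sin^2\theta$, where $\theta=\arctan w$ is holomorphic and $|\Im\theta|\le Ch$. For $x\ge0$, use $1/w$ and $\cos^2\theta$ instead. By (T4), the functions $t_j$ and $a_j$ are holomorphic on $D_9$, with

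$$|t_j|\le2,\qquad|a_j|\le e^{C\nu}.$$

In particular, $1+e^z$ has no zeros on $D_9$. On the real line, $1/2\le a_j\le1$.

The function $fa_1a_2$ is holomorphic on $D_9$. It is bounded by $e^{C\nu}$ on $D_8$, by Cauchy's estimates, and by $e^{-N}$ on the real diameter. So (T1) gives

$$
|fa_1a_2|\le e^{C\nu-4\kappa N}\quad\text{on }D_7. \tag{12}
$$

For $0<\delta\le\varrho$, put

$$u_\delta(z)=\log|a_1a_2|(z)+\log|a_1a_2|(z+i\delta).$$

By (T2), $a_1a_2$ has at most $C\nu$ zeros in $D_8$, and

$$
\iint_{D_6}\big(|u_\delta|+\varrho|\nabla u_\delta|\big)\le C\nu\varrho^2. \tag{13}
$$

The supremum of $|u_\delta|$ on a circle is at most its mean plus its total variation. Integrating (13) in polar coordinates therefore gives a constant $C_0$ with the following two properties. First, $u_\delta\le C_0\nu$ on $D_6$. Second, there are circles about $x$, with radii in $[\varrho,2\varrho]$ and in $[5\varrho,6\varrho]$, on which $u_\delta\ge-C_0\nu$. We call them the *inner* and *outer* circles at $x$.

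Note that $H_\delta(z)=\{1+(e^{i\delta}-1)t_1(z)\}\,a_1(z+i\delta)/a_1(z)$. For large $K$, (12) and the upper bounds on $a_j$ show that on $D_6$

$$
u_\delta(z)\ge-2\kappa N\quad\Longrightarrow\quad|f(z)|+|f(z+i\delta)|\le e^{-\kappa N}\ \text{ and }\ |H_\delta(z)|\le e^N. \tag{14}
$$

*Step 2: the zeros come in groups.* Let $q$ be the least integer in $[1,m^2]$ with $\|qr\|\le e^{-\nu}$. If there is none, let $q=m^2$. By (11) and $h\ge K/\log m$,

$$
e^{K/h}\le q\le m^2. \tag{15}
$$

Fix $x$ and $0<\delta\le\varrho$. By (13) and the coarea formula, there is $s\in[\kappa N,2\kappa N]$ such that $-s$ is a regular value of $u_\delta$ on $D_6$ and the level set $\{u_\delta=-s\}$ there has length at most $C$.

Let $U$ be the open disc bounded by the outer circle, and let $S=\{z\in U:u_\delta(z)\le-s\}$. For large $K$ we have $s>C_0\nu$, so $S$ is compact. By the maximum principle, it is a finite union of disjoint closed Jordan domains with smooth boundaries.

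Let $V$ be one of these domains, or its translate by $i\delta$. Let $k_j$ be the number of zeros of $a_j$ in $V$, counted with multiplicity. The argument principle and (14) give

$$|rk_1-k_2|=\frac r{2\pi}\left|\oint_{\partial V}f(z)\,dz\right|\le Ce^{-\kappa N}\le e^{-\nu}.$$

We claim that $q$ divides $k_1$. Note that $k_1\le C\nu\le m^2$. If $k_1\neq0$, then $q$ was defined by the first alternative. In that case $|qr-p|\le e^{-\nu}$ for an integer $p$, which is coprime to $q$ by minimality. Now

$$|k_1p-k_2q|\le k_1|p-qr|+q|rk_1-k_2|\le2m^2e^{-\nu}<1.$$

Hence $k_1p=k_2q$, and the claim follows.

Thus the winding number of $H_\delta$ around each component of $S$ is divisible by $q$. Consequently, **$H_\delta$ has a holomorphic $q$-th root on the connected set $U\setminus S$.**

*Step 3: the two ends.* Let $x_*=2\log(7/h)$, so that $\varrho(x)=7$ for $|x|\ge x_*$. Take first $\delta_1=2\pi/r<7$. Since $F_2$ has period $i\delta_1$,

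$$\frac{H_{\delta_1}'(z)}{H_{\delta_1}(z)}=f(z+i\delta_1)-f(z).$$

By (14), there is a constant $\gamma$ with $|\gamma/H_{\delta_1}-1|\le Ce^{-\kappa N}$ on the inner circle at $-x_*$. On that circle, and hence inside it,

$$
|\Lambda(z+i\delta_1)-\gamma\Lambda(z)|\le e^{C\nu-\kappa N},\qquad|\Lambda(z)|\le e^{C\nu}. \tag{16}
$$

The circle encloses a vertical segment of length $2\pi$ on $\Re z=-x_*$. Both functions in (16) are holomorphic functions of $e^z$ in the unit disc. The maximum principle in that variable extends (16) to $\Re z\le-x_*$, and evaluation at $e^z=0$ gives $|1-\gamma|\le e^{C\nu-\kappa N}$. Therefore

$$
|\Lambda(z+i\delta_1)-\Lambda(z)|\le e^{C\nu-\kappa N},\qquad\Re z\le-x_*. \tag{17}
$$

We next replace $\delta_1$ by a shift of size $h$. By Dirichlet's theorem, there is an integer $1\le j\le\lceil4\pi/h\rceil$ with $\|j/r\|\le h/(4\pi)$. The nearest integer $k$ to $j/r$ satisfies $1\le k\le j\le e^{K/h}$. By (11),

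$$2\pi\|j/r\|=\frac{2\pi|kr-j|}r\in\big[e^{-\nu}/R,\ h/2\big].$$

Some integer multiple $\delta$ of this number lies in $[h/2,h]$. It is congruent modulo $2\pi$ to $l\delta_1$ for an integer $l$ with $|l|\le e^{2\nu}$. By telescoping, (17) holds with $\delta$ in place of $\delta_1$, after enlarging $C$.

Fix this $\delta$ and write $H=H_\delta$. Note that $\delta\le\varrho(x)$ for every $x$. The inner circle at $x_0=-x_*-14$ lies in $\Re z\le-x_*$, and $|\Lambda|\ge e^{-C\nu}$ on it. For large $K$, therefore,

$$
|H-1|\le e^{-\nu}\quad\text{on the inner circle at }x_0. \tag{18}
$$

Reflecting both laws preserves the hypotheses and replaces $\Lambda(z)$ by $e^z\Lambda(-z)$. Apply (17) to this function, with shift $\delta$, at $z=-x-i\delta$. Since $e^{-x}\Lambda(x)\ge1$ for real $x$, we obtain

$$
|H(x)-e^{i\delta}|\le e^{-\nu}\quad\text{for real }x\ge x_*. \tag{19}
$$

*Step 4: one step to the right.* Put $M=1+N/q$ and let $L\ge90(M+\log2q)$. Suppose that $|H-1|\le e^{-L}$ on the inner circle $\Gamma$ at $x$. We show that $|H-1|\le e^{-L/10}$ on the inner circle $\Gamma'$ at $x'=x+\varrho(x)/7$.

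Since $\varrho(x')\le e^{1/2}\varrho(x)$, the circle $\Gamma'$ lies in $D_4(x)$. Take $s,U,S$ from Step 2 at the point $x$. Neither circle meets $S$. Let $Q$ be the $q$-th root of $H$ on $U\setminus S$ that agrees with the principal root on $\Gamma$. The binomial series gives $|Q-1|\le e^{-L}$ on $\Gamma$. By (14), $\log|Q-1|\le M$ on $U\setminus S$.

Define $v=-L$ on $S$, and on $U\setminus S$ define

$$v=\max\left\{\log|Q-1|-M+\frac Ls(u_\delta-C_0\nu),\ -L\right\}.$$

The function $v$ equals $-L$ on the neighbourhood $\{u_\delta<-s+C_0\nu\}$ of $S$. It is therefore subharmonic on all of $U$. Moreover, $v\le0$ on $U$, and $v=-L$ on $\Gamma$ and hence inside $\Gamma$.

By (T3), $v\le-L/8$ on $D_4(x)$. On $\Gamma'$ we have $u_\delta\ge-C_0\nu$, so for large $K$

$$\log|Q-1|\le M-\frac L8+\frac{2C_0L}{\kappa K}\le M-\frac L9.$$

In particular, $q|Q-1|\le1$ on $\Gamma'$, and there

$$|H-1|\le2q|Q-1|\le e^{-L/10}.$$

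*Step 5: the contradiction.* Starting at $x_0$, set $x_{k+1}=x_k+\varrho(x_k)/7$, and stop at the first point that is at least $x_*$. Each step contributes at least a fixed positive amount to $\int dx/\varrho(x)$. Since $\int_{x_0}^{x_*+1}dx/\varrho(x)\le C/h$, there are at most $C/h$ steps.

Throughout the chain, $L_k=10^{-k}\nu$ is thus at least $\nu e^{-C_1/h}$. Take $K\ge4C_1$ large. Then $e^{-C_1/h}\ge m^{-1/4}$, and (15) gives, for large $m$,

$$L_k\ge\sqrt m\ge180(1+\log2q),\qquad\frac Nq\le K\nu e^{-K/h}\le\frac{L_k}{180}.$$

So Step 4 applies at every stage, starting from (18). It yields $|H-1|\le e^{-\sqrt m}$ on the last inner circle. That circle contains a real point $x\ge x_*$, and (19) gives

$$|e^{i\delta}-1|\le e^{-\sqrt m}+e^{-\nu}.$$

This is impossible for large $m$, because $1/(2\log m)\le\delta\le1$. ∎

### 4.5 The sample size

Fix $\alpha_0>0$. Given $n$ independent observations from $\mathrm{UF}(\sigma,\alpha,A)$, consider testing

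$$\alpha=\alpha_0\qquad\text{against}\qquad\alpha=r\alpha_0,$$

with $\sigma>0$ and $A\in\mathcal P_m$ unknown. Let $n_m(r)$ be the least $n$ for which some test has both error probabilities at most $1/3$, uniformly in $\sigma$ and $A$. By scaling, it does not depend on $\alpha_0$.

**Theorem 4.6 (Sample size).** *For every $R>1$ there are $c,C>0$ and $m_0$ such that, for all $m\ge m_0$ and $1<r\le R$,*

$$e^{cE_m(r)}\le n_m(r)\le e^{CE_m(r)},$$

*where $E_m(r)$ is given by (1). The lower bound holds even if $\sigma$ is known.*

*Proof.* Take $\alpha_0=1$ and write $E=E_m(r)$.

*Lower bound.* If the two hypotheses contain laws at total variation distance at most $\eta$, then $n_m(r)\ge1/(3\eta)$. We use only laws with $\sigma=1$.

Let $A\in\mathcal P_m$. Markov's inequality for polynomials gives $|A''|\le2m^2$ and $|A'''|\le4m^4$ on $[0,1]$. By (10), the density $k$ of $\alpha Z$ satisfies $|k(y)|+|k'(y)|\le Cm^4e^{-|y|}$. Differentiating $\alpha k(\alpha z)$ in $\alpha$, we get

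$$
d_{\rm TV}\big(\mathrm{UF}(1,\alpha,A),\mathrm{UF}(1,\alpha',A)\big)\le Cm^4|\alpha-\alpha'|,\qquad\alpha,\alpha'\ge1. \tag{20}
$$

We claim that each of the three terms $T$ in (1) satisfies

$$\log n_m(r)\ge cT-C\log m.$$

For the first term, this is (20). For the second, it is case 1 of Proposition 4.4. If the maximum in the third term is attained at some $q>\sqrt m$, that term is at most $2m/\log m$, and case 1 applies again.

Otherwise it is attained at some $q\le\sqrt m$. Let $p$ be the nearest integer to $qr$, so that $1\le p/q\le R+1$. Apply case 2 to $p/q$, and move the second shape from $p/q$ to $r$ by (20). The resulting laws are at distance at most

$$e^{-cm/\log2q}+Cm^4\|qr\|.$$

This proves the claim. The largest of the three terms is at least $E/3$, and $E\ge m/\log m$. So the error $C\log m$ is absorbed for large $m$.

*Upper bound.* Put $h=3KE/m$, with $K$ from Proposition 4.5. If $h>h_0$, then $m\le CE$. Corollary 4.3 and Markov's inequality then give

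$$n_m(r)\le \big\lceil C^m(r-1)^{-2}\big\rceil\le e^{CE}.$$

Suppose that $h\le h_0$. We have $h\ge K/\log m$. Every $q\le e^{K/h}$ satisfies $q\le m$ and

$$\frac m{\log2q}\ge\frac{hm}{2K}>E.$$

By (1), it follows that $\log(1/\|qr\|)\le E<hm$. Thus (11) holds, and the two hypotheses are at Kolmogorov distance at least $\eta=e^{-3K^2E}$.

Choose the hypothesis that is closer to the empirical CDF. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\sup|\hat F_n-F|>s)\le2e^{-2ns^2}$. Hence both errors are below $1/3$ once $n\ge4/\eta^2$. ∎

## 5 Applications

We apply Theorem 4.6 to testing two fixed shapes and to estimation.

### 5.1 Rational and irrational shape ratios

**Corollary 5.1.** *Let $1<r\le R$, and let $m\to\infty$.*

1. *If $r=p/q$ in lowest terms and $q\le m$, then $\log n_m(r)\asymp m/\log2q$, with constants that depend only on $R$.*
2. *If $r$ is a fixed irrational number, then $\log n_m(r)=o(m)$.*
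3. *If $r$ is a fixed irrational number that is not a Liouville number, then $\log n_m(r)\asymp m/\log m$. This covers almost every $r$ and every algebraic irrational $r$.*

*Proof.* In part 1, the first term of (1) is at most $\log(Rq)$. In the maximum, indices below $q$ contribute at most $\log q$. Indices from $q$ onwards contribute at most $m/\log2q$, with equality at $q$.

In part 2, fix $q_0$. The indices up to $q_0$ contribute a bounded amount, and the others contribute at most $m/\log2q_0$. Let $m\to\infty$ and then $q_0\to\infty$.

In part 3, we have $\|qr\|\ge(2q)^{-a}$ for some $a$ and all $q\ge 1$. So the maximum in (1) is $O(\log m)$. ∎

For example, as the degree grows, the shapes $1$ and $2$ become far harder to tell apart than the closer shapes $1$ and $\sqrt2$.

### 5.2 Estimation of the shape

**Corollary 5.2.** *Fix $0<\alpha_-<\alpha_+$. Let $\mathcal M_{n,m}$ be the minimax value of $\mathbb E|\hat\alpha-\alpha|$ from $n$ ratios, over $\sigma>0$, $\alpha\in[\alpha_-,\alpha_+]$ and $A\in\mathcal P_m$. There are $c,C>0$, depending only on $\alpha_\pm$, such that for all large $m$*

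$$\mathcal M_{n,m}\ge c\quad\text{if }n\le e^{cm},\qquad\qquad\mathcal M_{n,m}\le C^m/\sqrt n\quad\text{for all }n.$$

*The same statements hold with $\mathcal R_m$ in place of $\mathcal P_m$.*

*Proof.* The upper bound is Corollary 4.3. For the lower bound, fix a rational $r\in(1,\alpha_+/\alpha_-]$. An estimator with risk at most $(r-1)\alpha_-/6$ yields a test of $\alpha_-$ against $r\alpha_-$ with both errors at most $1/3$. By Corollary 5.1, this requires $n>e^{cm}$. Finally, $\mathcal P_m\subset\mathcal R_m$. ∎

Thus uniformly consistent estimation of $\alpha$ on a compact interval is possible when the degree is at most a small multiple of $\log n$. It is impossible when the degree exceeds a large multiple of $\log n$. By contrast, the sample mean of $Z$ estimates $\log\sigma$ at rate $n^{-1/2}$ uniformly in $A$, by (5). If the pairs are observed, one margin estimates $\alpha$ at that rate as well.

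## 6 Conclusions

The identifiability of the unit-Fréchet model extends to all Pickands functions that are meromorphic near the closed disc with diameter $[0,1]$, and it fails for the open disc. The statistical accuracy of the quadratic model does not extend in the same way. With polynomial dependence of large degree $m$, the logarithm of the sample size needed to distinguish two shapes with bounded ratio $r$ has the order given in (1). It is linear in $m$ precisely for rational $r$.

Our constants are not optimized, and the sample-size lower bounds concern large degrees. We have not determined the leading constant of $\log n_m(r)$. It also remains open whether the rate $m/\log m$ persists when $\mathcal P_m$ is replaced by $\mathcal R_m$.
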